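# Row Complexity of Adaptive and Non-Adaptive Compression of Binary CPTs into NAT Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-impeding noisy-AND tree (NAT) model encodes a conditional probability table (CPT) over $n$ causes in linear space. Existing compression methods obtain candidate trees from pairwise causal interactions, which for binary variables occupy $O(n^2)$ rows of the table. We determine how much accuracy can be gained by reading other rows.

Let a binary CPT be within a known $\varepsilon$ of some NAT model on every row. The task is to return a NAT model within $\rho\varepsilon$ of it on every row, where $\rho_0\le\rho\le cn$ and $\rho\varepsilon\le c$ for absolute constants $\rho_0$ and $c$. If the rows are chosen in advance, $\rho^{\Theta(n/\rho)}$ rows are necessary and sufficient. If they are chosen adaptively, $2^{\Omega(n/\rho)}$ rows are necessary, and $n^{O(1)}2^{O(n/\rho)}$ suffice provided that $\varepsilon\le c\rho/n^2$. Hence, for $\varepsilon\le c/(n\log n)$, the best factor attainable from polynomially many rows is $\Theta(n)$ without adaptivity and $\Theta(n/\log n)$ with it. The adaptive lower bound persists when only a subexponential list of candidate trees is required. The upper bounds concern rows read, not running time.

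**Keywords:** Bayesian networks; causal models; non-impeding noisy-AND trees; query complexity; read-once formulas

## 1. Introduction

The CPT of a Bayesian network variable has exponentially many rows in the number of its causes. Local models, such as noisy-OR [1] and NAT models [2], replace the table by a few parameters. A NAT model also has a tree structure, which must be found when a given CPT is compressed.

Existing compression methods [3, 4] record whether each pair of causes reinforces or undermines. They extract candidate NATs from this pairwise causal interaction (PCI) pattern and then fit parameters. Xiang [5] showed how to extract NATs directly from patterns that may be partial or invalid. That step has well-studied counterparts in graph theory. Full valid patterns are cographs [6], partial patterns can be tested in polynomial time [7], and minimum correction of an invalid pattern is NP-hard [8].

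These results concern agreement with the pattern. The purpose of compression is agreement with the table, for which we know of no published worst-case guarantee. This work asks how far extraction can be improved if the PCI pattern is replaced by any other selection of rows.

We consider binary CPTs that are within $\varepsilon$ of a NAT model in maximum error, and seek a NAT model within $\rho\varepsilon$. Table 1 summarizes the results.

*Table 1: Rows needed when $\rho_0\le\rho\le cn$ and $\rho\varepsilon\le c$.*

| Choice of rows | Necessary | Sufficient |
|---|---|---|
| In advance | $\rho^{\Omega(n/\rho)}$ | $\rho^{O(n/\rho)}$ |
| Adaptive | $2^{\Omega(n/\rho)}$ | $n^{O(1)}2^{O(n/\rho)}$, if also $\varepsilon\le c\rho/n^2$ |

First, we prove both lower bounds. The adaptive one also holds for a method that only proposes subexponentially many candidate NATs and then fits their parameters to the whole table. Second, we show that the natural extension of PCI patterns, which reads all rows with at most $d$ active causes, attains the non-adaptive bound. Third, we show that this extension is not optimal overall. For small $\varepsilon$, an adaptive algorithm removes the factor $\log\rho$ from the exponent. This is the main technical contribution.

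The closest earlier work concerns set functions within $\varepsilon$ of a linear function. There, the best factor from polynomially many queries is $\sqrt n$ up to logarithmic factors, and non-adaptive queries attain it [9, 10]. Read-once formulas have been learned from exact queries [11], and probabilistic ones in average error under product distributions [12]. Neither setting allows an arbitrary error in each answer while demanding accuracy on every input.

We borrow four general techniques: elimination from a version space [13, 14], minimum-distance selection [15], cutting a formula into small pieces [16], and hidden matchings as hard instances for non-adaptive queries [17].

Section 2 gives background and Section 3 specifies the task. Section 4 proves the lower bounds. Section 5 examines pairs of causes on which two similar models disagree. Sections 6 and 7 treat non-adaptive and adaptive compression, and Section 8 combines the bounds.

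## 2. Background

All variables are binary. Let $C$ be a set of $n\ge2$ causes. A *row* is a set $A\subseteq C$ of active causes. A CPT $F$ gives the probability $F(A)$ that the effect is active, with $F(\emptyset)=0$. We write $\|F-G\|=\max_A|F(A)-G(A)|$.

**Definition 1.** A **NAT** $T$ is a tree of gates in which each cause is an input exactly once. A *direct* gate computes AND and a *dual* gate computes OR. The Boolean function $T_A$ is obtained by deleting the causes outside $A$ and the gates left without input, with $T_\emptyset=0$. A **NAT model** $f=(T,p)$, where $p\in[0,1]^C$, has the CPT
$$f(A)=\Pr[T_A(x)=1],$$
where the $x_i$ are independent and $\Pr[x_i=1]=p_i$.

This is the model of [2], with parameters 0 and 1 allowed. By splitting gates, we assume that each has two inputs. We identify a node with the set of causes that feed it, and *above* means nearer to the output.

**Example 1.** Let $T=i\wedge(j\vee k)$ and $p_i=0$. Then $f(\{j,k\})=p_j+p_k-p_jp_k$, whereas $f(\{i,j,k\})=0$. A cause that never produces the effect can still block other causes.

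We view the PCI pattern as a graph. Two causes are *adjacent*, or *neighbors*, if the lowest gate above both is direct. A member of $A$ is *isolated in $A$* if it has no neighbor in $A$. Given $x$, we call causes *ones* or *zeros* according to their values. A *certificate* for $A$ is an independent set of zeros in $A$ that contains a neighbor of every one in $A$.

Lemma 1 collects standard facts on read-once formulas [6, 18]. Each follows by induction on the tree.

**Lemma 1.** *Let $T$ be a NAT and $A\ne\emptyset$.*

*(a) $T_A(x)=0$ iff some maximal independent subset of $A$ consists of zeros, iff $A$ has a certificate. $T_A(x)=1$ iff some maximal clique in $A$ consists of ones.*

*(b) The graph has no induced path on four vertices.*

*(c) Fixing the values outside a set $X$ turns $T_A$ into a constant or into $T_{A'}$ for some $A'\subseteq X$.*

Four causes $a,a',b,b'$ form a *square* if $ab$ and $a'b'$ are adjacent while $ab'$ and $a'b$ are not. Part (b) has two consequences, which we cite as parts of the lemma.

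*(d) In a square, $aa'$ is adjacent iff $bb'$ is.*

*(e) If two causes have incomparable neighborhoods in an independent set, then the causes are non-adjacent and these neighborhoods are disjoint.*

In (e), non-adjacency follows from (d), and a common neighbor would then give an induced path.

Exchanging gate types and replacing $p$ by $1-p$ complements the graph and replaces $f(A)$ by $1-f(A)$ for $A\ne\emptyset$. We refer to this symmetry as *duality*.

## 3. Compression with Limited Row Access

**Definition 2.** Given $\varepsilon>0$, a target CPT $F$ is **admissible** if $\|F-f\|\le\varepsilon$ for some NAT model $f$. An algorithm **compresses with factor $\rho$** if, given $\varepsilon$ and access to the rows of any admissible $F$, it returns a NAT model $g$ with $\|F-g\|\le\rho\varepsilon$. It is **non-adaptive** if it chooses all its rows before reading any.

The cost is the worst-case number of rows read. This is the relevant cost when each row must be elicited from an expert or estimated by an experiment. A randomized algorithm must succeed with probability at least $2/3$. Our lower bounds cover randomized algorithms, and our upper bounds are deterministic.

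## 4. Lower Bounds

### 4.1. Hard Targets

Throughout this section, $1\le\rho\le n/20$ and $0<\varepsilon\le1/(20\rho)$. Put
$$t=\lfloor n/(20\rho)\rfloor,\qquad \theta=\varepsilon/t,\qquad k=\lfloor n/3\rfloor.$$
Then $t\ge n/(40\rho)$, $k\ge n/4>2t$, and $5\rho\varepsilon\le k\theta\le2/3$. Hence
$$1-(1-\theta)^k\ge\tfrac23k\theta>3\rho\varepsilon.\tag{1}$$

Partition $C$ uniformly at random into $K,N,W$ with $|K|=|N|=k$, and match $K$ to $N$ uniformly at random. Give parameter $\theta$ to the members of $K$ and 0 to all other causes. Let $f_1$ and $f_2$ have the trees
$$\bigwedge_{j\in W}j\ \wedge\bigvee_{i\in K\cup N}i\qquad\text{and}\qquad\bigwedge_{j\in W}j\ \wedge\bigvee_{ii'\text{ matched}}(i\wedge i').$$
Both models vanish on rows that meet $W$. A fixed row of size $s$ avoids $W$ with probability at most $(2/3)^s$.

Let $F_1$ be 0 on rows of size at most $t$, and equal to $f_1$ elsewhere. Let $F_2$ equal $f_2$ on rows containing at most $t$ matched pairs, and $f_1$ elsewhere. Both are within $t\theta=\varepsilon$ of $f_1$, so both are admissible.

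### 4.2. Analysis

Theorem 1 bounds the number of rows.

**Theorem 1.** *Let $1\le\rho\le n/20$, $0<\varepsilon\le1/(20\rho)$ and $t=\lfloor n/(20\rho)\rfloor$. Compression with factor $\rho$ requires at least $\frac13(3/2)^t$ rows. Non-adaptive compression requires at least $\frac13(\rho/2)^t$ rows.*

Proof: Run an algorithm with the same random choices on two admissible targets more than $2\rho\varepsilon$ apart. Unless it reads a row where they differ, it fails on one of them. So it reads such a row with probability at least $1/3$.

By (1), this applies to the targets 0 and $F_1$. The rows read on target 0 are independent of the partition. Each distinguishes the targets with probability at most $(2/3)^t$, which gives the first bound.

It also applies to $f_2$ and $F_2$, which differ by more than $3\rho\varepsilon$ on $K\cup N$. They differ only on rows that avoid $W$ and contain more than $t$ matched pairs. A row of size $s$ contains at most $s^{2t}/(2^tt!)$ sets of $t$ disjoint pairs. Given that the row avoids $W$, each such set lies in the matching with probability
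$$\frac1{(2k-1)(2k-3)\cdots(2k-2t+1)}\le k^{-t}.$$
Since $(2/3)^ss^{2t}\le(2t)^{2t}$ for all $s$, a fixed row distinguishes the targets with probability at most
$$\frac{(2t)^{2t}}{2^t\,t!\,k^t}\le\Big(\frac{2et}{k}\Big)^t\le\Big(\frac2\rho\Big)^t.$$
The second bound follows. □

The methods of [3, 4, 5] use few rows to obtain candidate NATs, but may use the whole table to fit and compare them. Theorem 2 shows that this does not avoid the bound.

**Theorem 2.** *Under the assumptions of Theorem 1, let an algorithm read at most $\frac13(3/2)^t$ rows and list at most $\ell$ NATs. Suppose that for every admissible target, with probability at least $2/3$, some listed NAT has parameters that bring it within $\rho\varepsilon$ of the target. Then $\ell\ge(40/39)^{n/3}/(3n)$.*

Proof: Suppose $g=(T,p)$ is within $\rho\varepsilon$ of $F_1$. Let $B$ be a maximal independent subset of $K$ in $T$. By Lemma 1(a) and (1), $g(B)\ge g(K)>2\rho\varepsilon$. Hence $|B|\theta\ge F_1(B)>\rho\varepsilon$, so $|B|>n/40$.

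For $j\in W$, let $B_j$ be its neighborhood in $B$. Then
$$g(B\setminus B_j)\le g(B\cup\{j\})\le\rho\varepsilon.$$
As $g$ is subadditive on subsets of $B$, any two sets $B_j$ intersect. By Lemma 1(e) they form a chain, so they have a common member $i$. The neighborhood of $i$ contains $W$ and misses $B$.

For fixed $T$, the probability that some neighborhood of size at most $39n/40$ contains $W$ is at most $n(39/40)^{n/3}$. With probability at least $2/3$, the algorithm returns the same list on $F_1$ as on target 0. Its success probability is therefore at most $1/3+\ell n(39/40)^{n/3}$. □

## 5. Properties of Disputed Pairs

We now compare two models $f=(T,p)$ and $g=(T',p')$. For a given $\eta$, they *agree* on a row if they differ on it by at most $\eta$. A pair of causes is *disputed* if it is adjacent in exactly one of $T$ and $T'$. Lemma 2 shows that disputes involve only extreme parameters.

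**Lemma 2.** *Let $\eta\le1/40$, and let $f$ and $g$ agree on all rows of size at most 4.*

1. *Each disputed pair is either **low**, with all its parameters in both models at most $4\eta$, or **high**, with all of them at least $1-4\eta$.*
2. *Neither tree has a square in which $aa'$ is a high disputed pair and $bb'$ is a low disputed pair.*

Proof: (1) Say $ij$ is adjacent only in $T'$. Since $g(\{i,j\})=p_i'p_j'$ is within $2\eta$ of $p_ip_j$,
$$p_i(1-p_j)+p_j(1-p_i)=f(\{i,j\})-p_ip_j\le3\eta.$$
The left side is at least $\min(p_i,1-p_i)$, and likewise for $j$. It is at least $1/2$ if $p_i$ and $p_j$ lie on opposite sides of $1/2$. So both are within $3\eta$ of the same endpoint, and $p_i',p_j'$ are within $4\eta$ of it.

(2) The other four pairs are undisputed by (1). By Lemma 1(d), one tree restricts to $(a\wedge b)\vee(a'\wedge b')$ and the other to $(a\vee b')\wedge(a'\vee b)$. On this row, one model is at most $8\eta$ and the other is at least $1-8\eta$, contradicting agreement. □

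## 6. Non-Adaptive Compression

In this section, $4\le d\le n$, $m=\lfloor d/2\rfloor$, and $f,g$ agree on all rows of size at most $d$. The lemmas assume $\eta\le1/40$. We cut $T$ into $O(n/d)$ blocks. We then round some parameters of $g$, at cost $O(\eta)$ per block, so that $g$ can be evaluated along the blocks of $T$.

### 6.1. Cost of Rounding

**Lemma 3.** *Setting the parameters of a set $Z$ to 0 lowers $g(A)$ by at most the maximum of $g(K)$ over sets $K\subseteq Z\cap A$ independent in $T'$.*

Proof: Condition on the values outside $Z$. If $T'_A=1$ when all of $Z$ is 0, nothing changes, by monotonicity. Otherwise, fix a maximal independent set $B$ of zeros for that assignment. The value can be 1 only if $B\cap Z$ contains a one, which has probability $g(B\cap Z)$. □

Lemma 4 bounds this cost at the boundary of a block.

**Lemma 4.** *Let $U,J$ be disjoint with $|U|\le m$. Suppose that in $T$ all pairs in $U\times J$ are adjacent, or none is. Let $K\subseteq U$ be independent in $T'$, and let each member of $K$ form a low disputed pair with a member of $J$. Then $g(K)\le10\eta$.*

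Proof: Assume $K\ne\emptyset$.

(Case 1) All pairs are adjacent in $T$. For $j\in J$, let $K_j$ be the members of $K$ not adjacent to $j$ in $T'$. The sets $K\setminus K_j$ have empty intersection, and any two are nested or disjoint. Hence at most two sets $K_j$ cover $K$. If $K_j\ne\emptyset$, then $f(K_j\cup\{j\})\le p_j\le4\eta$. So $g(K_j)\le g(K_j\cup\{j\})\le5\eta$.

(Case 2) No pair is adjacent in $T$. Take a minimal $N\subseteq J$ containing a $T'$-neighbor of every member of $K$. By Lemma 1(e), $N$ is independent in $T'$ and its neighborhoods partition $K$. With $w=\sum_{i\in K}p_i'$, this gives $g(K\cup N)\le4\eta w$. Also $f(K\cup N)\ge f(K)$ and $|K\cup N|\le d$. Hence
$$g(K)\le2\eta+4\eta w.$$
The same argument applies to subsets of $K$. If $w>1$, a subset with parameter sum in $(1/2,1]$ would give $1-e^{-1/2}\le6\eta$, which is false. So $g(K)\le6\eta$. □

### 6.2. Evaluation after Rounding

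Let $V\ne\emptyset$ and $R$ be disjoint. Suppose each member of $R$ is adjacent in $T$ to all or none of $V$, and let $R^+$ be those adjacent to all. Call $x$ *clean* if it is 0 on every low disputed pair between $V$ and $R$, and 1 on every high one. Lemma 5 shows that $V$ then acts as a subtree of $T'$.

**Lemma 5.** *Let $x$ be clean.*

1. *If $\emptyset\ne V'\subseteq V$ and $T'_{V'}(x)=T'_V(x)$, then $T'_{V'\cup R}(x)=T'_{V\cup R}(x)$.*
2. *If $R^+=R\ne\emptyset$, then $T'_{V\cup R}(x)=T'_V(x)\wedge T'_R(x)$. If $R^+=\emptyset$, the same holds with $\vee$.*

Proof: Neighbors and certificates refer to $T'$. We claim that if $T'_V(x)=1$, then $T'_{V\cup R}(x)=0$ iff $R$ has a certificate meeting $R^+$. Both parts follow from this claim and its dual.

A pair between $V$ and $R$ whose values differ is undisputed. So a zero in $R^+$ is adjacent to all ones of $V$, and a certificate for $R$ meeting $R^+$ is a certificate for $V\cup R$.

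Conversely, let $B$ be a minimal certificate for $V\cup R$. As $T'_V(x)=1$, some one $a\in V$ has no neighbor in $B\cap V$. It has a neighbor $b\in B\cap R$, and $b\in R^+$.

Suppose there is $b'\in B\cap V$. By minimality, some one $a'$ has $b'$ as its only neighbor in $B$. Since $a'$ is not adjacent to $b$, it lies in $R$, and hence in $R^+$. Now $a,a',b,b'$ form a square. By Lemma 1(d), neither $aa'$ nor $bb'$ is adjacent in $T'$, while both are adjacent in $T$. As $x$ is clean, this contradicts Lemma 2(2). So $B\subseteq R$, and $B$ is the required certificate. □

### 6.3. Analysis

**Theorem 3.** *Let $4\le d\le n$. If two NAT models differ by at most $\eta$ on all rows of size at most $d$, then they differ by at most $1610\,\eta n/d$ on every row. Hence, for every $\varepsilon$, these rows suffice to compress with factor $O(n/d)$.*

Proof: We may assume $\eta\le1/40$. Fix a row $S$ with $|S|>d$, and restrict both models to $S$.

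[Blocks] Process the nodes of $T$ recursively, starting at $S$. A node $M$ with $|M|\le m$ becomes a block. Otherwise, perform the following *step*.

Walk down from $M$, always into the larger input. Let $W$ be the last node for which $U=M\setminus W$ has at most $m$ causes. Divide the gates on the path from $W$ up to $M$, excluding $W$, into maximal runs of one type. Let $A_1$ and $A_2$ be the causes that enter in the first and second runs, and let $A_3$ be the rest of $U$. Each non-empty $A_i$ becomes a block. If $W$ is a single cause, it becomes a block. Otherwise, process its two inputs.

Both inputs have fewer than $|M|-m$ causes. By induction, a node with $|M|>m$ needs at most $2|M|/m-1$ steps. So there are $N\le2n/m-1$ steps, at most $N+1$ blocks that are terminal nodes, and at most $8n/m$ blocks in all.

[Rounding] For each disputed pair whose ends lie in different blocks, round both parameters of $g$ to 0 if the pair is low, and to 1 if it is high. Denote the result by $\tilde g$.

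Each block is a node or a difference of two nested nodes. The causes outside the larger node fall into two classes by adjacency to it. The block falls into two classes by adjacency to the smaller node. So the pairs leaving the block are covered by four sets $U\times J$ of the kind in Lemma 4. By Lemmas 3 and 4 and their duals, a row $A$ that meets $b$ blocks satisfies
$$|\tilde g(A)-g(A)|\le40b\eta.\tag{2}$$
Every $x$ that has positive probability under $\tilde g$ is clean for sets $V,R$ that share no block.

[Recursion] Let $\phi$ be $f$ or $\tilde g$, and consider a step. By Lemma 5(2), $\phi(W)$ is obtained from the values of $\phi$ on the inputs of $W$ by the gate rule of $T$. If $U\ne\emptyset$ and the first run is direct, we claim that
$$\phi(M)=\phi(W)\phi(U)+(1-\phi(W))\,\phi(U\setminus A_1).\tag{3}$$
We prove this for $\tilde g$. The proof for $f$ is the special case $T'=T$.

If $A_2=\emptyset$, apply Lemma 5(2). Otherwise, put $V=W\cup A_1\cup A_2$. Lemma 5(2) gives
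$$T'_V=(T'_W\wedge T'_{A_1})\vee T'_{A_2},\qquad T'_{A_1\cup A_2}=T'_{A_1}\vee T'_{A_2}.$$
By Lemma 5(1) with $R=A_3$, $T'_M$ equals $T'_U$ when $T'_W=1$, and $T'_{U\setminus A_1}$ otherwise. Independence gives (3). The other gate type is handled by duality.

Let $e(\cdot)=|f(\cdot)-\tilde g(\cdot)|$. By (2) and (3), $e(M)\le e(W)+121\eta$. The error at a gate $W$ is at most the sum of the errors at its inputs, and a terminal block has error at most $41\eta$. Hence $e(S)\le324\eta n/m$. Adding (2) for $S$ gives
$$|f(S)-g(S)|\le644\,\eta n/m\le1610\,\eta n/d.$$

To compress, return any model within $\varepsilon$ of the target on these rows, and apply the bound with $\eta=2\varepsilon$. □

## 7. Adaptive Compression

The non-adaptive lower bound suggests where adaptivity can help. Small rows rarely contain matched pairs, and large rows are blocked by $W$. An adaptive algorithm can first locate blocking causes and then read large rows that avoid them. In a general NAT, blocking causes are nested at many scales, and the analysis must handle all of them without losing accuracy at each scale.

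### 7.1. Compression Algorithm

Fix an integer $1\le d\le n$ and assume $\varepsilon\le1/(1500nd)$. Put
$$\eta=4\varepsilon,\qquad\delta=\frac1{100(n+1)^44^d},\qquad\Delta=21000\,\eta n/d.$$
Let $\mathcal V_0$ consist of all NAT models whose parameters have the form $p_i=F(\{i\})+z_i\varepsilon/n$, with integers $|z_i|\le n$. Then $\log|\mathcal V_0|=O(n\log n)$. Take a model within $\varepsilon$ of $F$ and round each parameter toward $F(\{i\})$. This gives $f^*\in\mathcal V_0$ with $\|F-f^*\|\le2\varepsilon$.

A row *splits* a set $\mathcal V$ of models if two independent uniform members of $\mathcal V$ fail to agree on it with probability greater than $\delta$.

**Algorithm 1.** *CompressAdaptively*$(F,\varepsilon,d)$

```
1 read the single-cause rows; V = V0; Short = ∅;
2 while V ≠ ∅, do
3    if some row A splits V,
4       read F(A); remove from V each f with |f(A) − F(A)| > 2ε;
5    else choose g in V that is within Δ of at least half of V;
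6       add g to Short; remove from V all models within Δ of g;
7 for each two members of Short, read a row where they differ most;
8 return a member of Short with least maximum error on the rows of line 7;
```

Sections 7.2 to 7.4 show that the choice in line 5 is always possible.

### 7.2. Isolated Causes

Let $L=\{i:F(\{i\})\le5\eta\}$ and $H=\{i:F(\{i\})\ge1-5\eta\}$. In every model of $\mathcal V_0$, parameters on $L$ are at most $6\eta$, and those on $H$ are at least $1-6\eta$. Low disputed pairs lie in $L$, and high ones in $H$. We treat $L$, and obtain the statements for $H$ by duality.

Write $w_f(E)$ for the sum of the parameters of $f$ on $E$. Lemma 6 detects isolation by comparing two rows.

**Lemma 6.** *Let $f,g\in\mathcal V_0$ and $E\subseteq A\subseteq L$ with $|E|\le10d$. Suppose $f,g$ agree on $A$ and on $A\setminus E$, and all members of $E$ are isolated in $A$ for $f$.*

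1. *If no member of $E$ is isolated in $A$ for $g$, then $w_f(E)\le4\eta$.*
2. *If all are, then $w_f(E)\le w_g(E)+3\eta$.*

Proof: For either model $\phi$, we have $w_\phi(E)w_\phi(A)\le360nd\eta^2\le\eta$.

If all members of $E$ are isolated, then
$$\phi(A)-\phi(A\setminus E)=(1-\phi(A\setminus E))\,\phi(E).$$
This is at most $w_\phi(E)$, and at least $w_\phi(E)(1-w_\phi(A))\ge w_\phi(E)-\eta$.

Suppose none is isolated. If the tree has value 1 on $A$ and 0 on $A\setminus E$, then a maximal clique of ones meets $E$ and has a second member. So $\phi(A)-\phi(A\setminus E)\le w_\phi(E)w_\phi(A)\le\eta$.

The differences for $f$ and $g$ are within $2\eta$ of each other, which gives both claims. □

**Definition 3.** The **isolation gap** $\lambda(f,g)$ is the maximum of $w_f(K)$ over $K\subseteq S\subseteq L$ such that every member of $K$ is isolated in $S$ for $f$, and none is for $g$.

We bound the gap using large random rows. A third model indicates which causes to leave out of them.

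**Definition 4.** The **pools** of a model $h$ are $L$ and, for each $i\in L$, the set obtained from $L$ by deleting the neighbors of $i$ in $h$. The **rates** are the numbers $d/s$ for integers $2d\le s\le2n$. A row $A$ is **bad** for $f,g$ if they fail to agree on $A$ or on some $A\cup\{j\}$.

Model $h$ **vouches** for $f,g$ if the following holds for each of its pools $P$ and each rate $\tau$. The random row that contains each member of $P$ independently with probability $\tau$ is bad for $f,g$ with probability at most $4^{-d-1}$.

Lemma 7 is the central step. Its proof descends through smaller and smaller scales, with two models taking turns to supply pools.

**Lemma 7.** *Let $f,g,h\in\mathcal V_0$. If $h$ vouches for $f,g$ and $g$ vouches for $f,h$, then $\lambda(f,g)\le5000\,\eta n/d$.*

Proof: Write $w=w_f$, and let $T$ be the tree of $f$. Take $K\subseteq S$ as in Definition 3, and suppose $w(K)>5000\eta n/d$. A *blocker* is a member of $L$ with an $f$-neighbor in $K$. No member of $S$ is a blocker.

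[Scales] For a blocker $j$, let $v$ be the lowest node of $T$ above $j$ that meets $K$. As $K$ is independent, every higher gate that adds members of $K$ is dual. So the neighborhood of $j$ in $K$ is exactly $K\cap v$.

Restrict $T$ to $K$, suppress gates with one input, and insert each blocker as a new node just above the node that represents its neighborhood. The resulting tree $Y_0$ has fewer than $2n$ nodes and maximum degree at most 3. For any connected part $Y$, a blocker outside $Y$ is $f$-adjacent to all or none of $K\cap Y$.

Such a tree with at least two nodes has an edge leaving at least a quarter of the nodes on each side: cut off the largest branch at a centroid. Repeatedly cut such an edge, and keep the side with the greater weight of $K$ per node. Stop when at most $d$ nodes remain. This gives $Y_0\supset\dots\supset Y_k$ and sets $K_l=K\cap Y_l$ with
$$|Y_{l+1}|\ge|Y_l|/4,\qquad w(K_l)>2500\,\eta|Y_l|/d.\tag{4}$$
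In particular, $w(K_k)>625\eta$. This also holds when $k=0$.

We prove the following by induction on $l$.

$(*_l)$ *Each of $g$ and $h$ has a random pool that contains any given member of $S$ with probability at least $3/4$, and never contains an $f$-neighbor of $K_l$ from outside $Y_l$.*

For $l=0$, take the pool $L$.

[Sampling] Assume $(*_l)$ with $l<k$, and let $\{g_1,g_2\}=\{g,h\}$. We use the pool of $g_1$ to construct one for $g_2$. Fix an outcome $P$ of the former with $w(P\cap K_{l+1})\ge\frac34w(K_{l+1})$.

Let $X$ be the set of causes in $Y_l$, and put $\tau=d/\max(|Y_l|,2d)$. Sample $Q\subseteq P$ at rate $\tau$, and put $R=Q\setminus X$ and $D=Q\cap K_{l+1}$. The expected number of sets $E\subseteq Q\cap X$ for which $R\cup E$ is bad for $f,g_2$ is
$$\sum_{A\subseteq P\text{ bad}}\Pr[Q\setminus X=A\setminus X,\ Q\supseteq A\cap X]\ \le\ (1-\tau)^{-|X|}\,4^{-d-1}\ \le\ \tfrac14.$$
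Here we used $(1-\tau)^{-1}\le4^\tau$ for $\tau\le1/2$, and $\tau|X|\le d$.

By Markov's inequality, $|D|>10d$ has probability at most $1/10$. By (4) and $\tau\ge d/(2|Y_l|)$, the mean of $w(D)$ exceeds $200\eta$. Its variance is at most $6\eta$ times its mean. By Chebyshev's inequality, $w(D)<100\eta$ has probability at most $0.12$.

Fix $Q$ with $|D|\le10d$ and $w(D)\ge100\eta$, such that no $R\cup E$ with $E\subseteq D$ is bad.

[Transfer] By $(*_l)$, all of $D$ is isolated in $R\cup D$ for $f$. Let $D_1$ be the part that is also isolated for $g_2$. Lemma 6(1), applied to $D\setminus D_1$, gives $w(D_1)\ge96\eta$. We now compare neighborhoods in $D_1$.

Let $j\in S$. Its $g_2$-neighbors in $D_1$ are isolated in $R\cup D\cup\{j\}$ for $f$ but not for $g_2$. So they have weight at most $4\eta$.

Let $j\notin Y_{l+1}$ be a blocker with an $f$-neighbor in $K_{l+1}$. It is $f$-adjacent to all of $D$. Let $E$ be the members of $D_1$ that are not $g_2$-adjacent to $j$. Lemma 6(1) on $R\cup D\cup\{j\}$, with the models exchanged, gives $w_{g_2}(E)\le4\eta$. Lemma 6(2) on $R\cup D$ then gives $w(E)\le7\eta$.

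Thus any two such blockers have intersecting $g_2$-neighborhoods in $D_1$. By Lemma 1(e), these neighborhoods form a chain. Let $D_2$ be the smallest of them, or $D_1$ if there are none. Then $w(D_2)\ge89\eta$.

Choose $i\in D_2$ with probability proportional to its weight, and take the corresponding pool of $g_2$. It omits all these blockers. It omits a given $j\in S$ with probability at most $4/89$. This proves $(*_{l+1})$.

[Last scale] For each $i\in K_k$, fix a $g$-neighbor $j(i)\in S$. By $(*_k)$, some outcome $P$ of the pool of $h$ makes
$$E=\{i\in K_k:\ i\in P,\ j(i)\in P\}$$
satisfy $w(E)\ge w(K_k)/2>4\eta$.

Let $X$ consist of the members of $P$ that lie in $Y_k$ or in $j(E)$. Then $|X|\le2d$. For uniformly random $R\subseteq P\setminus X$, the expected number of rows $R\cup E'$ with $E'\subseteq X$ that are bad for $f,g$ is at most $2^{2d}4^{-d-1}<1$. Fix $R$ for which there are none.

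In $R\cup E\cup j(E)$, every member of $E$ is isolated for $f$, and none is for $g$. Lemma 6(1) gives $w(E)\le4\eta$, a contradiction. □

### 7.3. From Isolation to Arbitrary Rows

At an assignment of value 0, a zero is *pivotal* if changing it to 1 makes the value 1. Pivotal zeros belong to every maximal independent set of zeros. In particular, they are pairwise non-adjacent. Lemma 8 relates them to the isolation gap.

**Lemma 8.** *Let $f=(T,p)$ and $g=(T',p')$ in $\mathcal V_0$ agree on rows of size at most 4. Let $S\ne\emptyset$, and let $y$ be an assignment that is 0 on $L$ and 1 on $H$. Then $T_S(y)=T'_S(y)$. If this value is 0, the set $K$ of members of $L\cap S$ that are pivotal for $T_S$ but not for $T'_S$ satisfies $w_f(K)\le4\lambda(f,g)$.*

Proof: Restrict both trees to $S$. No pair consisting of a one and a zero is disputed.

Let $b,b'$ belong to a minimal certificate for one tree. By minimality, they form a square with two ones $a,a'$. If $bb'$ were disputed, then $aa'$ would be too, by Lemma 1(d). This contradicts Lemma 2(2). So every minimal certificate for one tree is a certificate for the other, and the two values are equal.

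Suppose the value is 0. Call a maximal node of $T$ that contains only zeros a *cell*. The cells partition the zeros. We claim that each $i\in K$ has a $T'$-neighbor $b(i)$ whose $T$-neighbors in $K$, if any, lie in a single cell not containing $i$.

Since $i$ is not pivotal for $T'$, some maximal independent set $B$ of $T'$ consists of zeros and omits $i$. Let $B_1\subseteq B$ be a minimal certificate. In $T$, it extends to a maximal independent set of zeros, which contains $K$. So no member of $B_1$ has a $T$-neighbor in $K$. If $i$ has a $T'$-neighbor in $B_1$, the claim holds.

Otherwise, $i$ has a $T'$-neighbor $b=b(i)$ in $B\setminus B_1$. Then $i$ and $b$ have the same neighbors among the ones. Indeed, a one adjacent to exactly one of them, together with its neighbor in $B_1$, would complete an induced path on four vertices in $T'$.

Suppose $b$ is adjacent in $T$ to some $i'\in K$. They meet at a direct gate $v$ with inputs $v_0\ni i'$ and $v_1\ni b$. As $i'$ is pivotal, $v_1$ has value 1, while $v$ and all nodes above it have value 0. Thus $v_1$ is the highest node of value 1 above $b$, and $v$ does not depend on $i'$.

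By Lemma 1(a), $v_1$ contains a one that is not adjacent to $b$. This one is adjacent to all of $v_0$, so $i\notin v_0$. Also $i\notin v_1$, since $i$ is pivotal. As $i$ is outside $v$ and not adjacent to $i'$, it has no $T$-neighbor in $v$. Hence $b$ has no neighbor among the ones in $v$, and $v_0$ contains only zeros. Since $v$ contains a one, $v_0$ is a cell. This proves the claim.

Each pair $\{i,b(i)\}$ is disputed, so $b(i)\in L$. Mark each cell independently with probability $1/2$. Put $i\in K$ into $K'$ if its cell is marked and no $T$-neighbor of $b(i)$ in $K$ lies in a marked cell. This happens with probability at least $1/4$.

In $K'\cup b(K')$, every member of $K'$ is isolated for $f$, and none is for $g$. So $w_f(K')\le\lambda(f,g)$. Taking expectations completes the proof. □

### 7.4. Analysis

**Lemma 9.** *If no row splits a non-empty $\mathcal V\subseteq\mathcal V_0$, then some member of $\mathcal V$ is within $\Delta$ of at least half of $\mathcal V$.*

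Proof: Fix a partition of $C$ into at most $2n/d$ groups of size at most $d$. Draw $f,g,h$ independently and uniformly from $\mathcal V$. We require that:

1. $f,g$ agree on all rows of size at most 4, and on all subsets of each group;
2. each of the three models vouches for the other two, and likewise for the dual models on $H$.

The first condition fails with probability at most $((n+1)^4+n2^d)\delta$.

The pools of each model are independent of the other two models. For one pool and rate, the expected probability of a bad row is therefore at most $(n+1)\delta$. By Markov's inequality and a union bound, the second condition fails with probability at most
$$6\cdot(n+1)\cdot2n\cdot4^{d+1}(n+1)\delta.$$
So both conditions hold with probability at least $1/2$. It suffices to show that they imply $\|f-g\|\le\Delta$.

Write $f=(T,p)$ and $g=(T',p')$, and fix a non-empty row $S$. Replace $p$ by $p'$ outside $L\cup H$, one group at a time. Conditioned on all other values, $T_S$ is constant or equals $T_A$, where $A$ consists of causes being changed (Lemma 1(c)). No pair in $A$ is disputed, so $T_A=T'_A$. Each replacement thus changes the value on $S$ by at most $\eta$. The total change is at most $2\eta n/d$.

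The values outside $L\cup H$ now have the same distribution in both models. Condition on them, and extend them to $y$ as in Lemma 8. By duality, assume $T_S(y)=T'_S(y)=0$. Let $I$ and $I'$ be the pivotal members of $L\cap S$ for the two trees.

In either model, the probabilities of individual deviations from $y$ sum to at most $\omega=6n\eta$. Two or more deviations have probability at most $\omega^2/2$. A single deviation gives value 1 only at a pivotal zero. Hence the two conditional probabilities of value 1 are within $\omega^2$ of $w_f(I)$ and $w_g(I')$, respectively. Also $2\omega^2\le\eta n/d$.

By Lemmas 7 and 8, both $w_f(I\setminus I')$ and $w_g(I'\setminus I)$ are at most $20000\eta n/d$. The set $I\cap I'$ is independent in both trees. Applying Lemma 6(2) to its part in each group, with $A=E$, gives
$$|w_f(I\cap I')-w_g(I\cap I')|\le6\eta n/d.$$
Altogether, $|f(S)-g(S)|\le20009\,\eta n/d\le\Delta$. □

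Theorem 4 gives the cost and accuracy of the algorithm.

**Theorem 4.** *Let $1\le d\le n$ and $0<\varepsilon\le1/(1500nd)$. Algorithm 1 reads $O(4^dn^5\log n)$ rows and compresses with factor $O(n/d)$.*

Proof: Line 5 is possible by Lemma 9. Line 4 removes at least one member of every pair that fails to agree on the row, and hence at least a $\delta/2$ fraction of $\mathcal V$. It runs $O(\delta^{-1}n\log n)$ times. Line 6 halves $\mathcal V$, so *Short* has $O(n\log n)$ members. The bound on rows follows.

The model $f^*$ is never removed in line 4. So it is removed in line 6, and some $g_0$ in *Short* satisfies $\|F-g_0\|\le\Delta+2\varepsilon$. The returned model $g$ has error at most $\Delta+2\varepsilon$ on the rows of line 7. If $g\ne g_0$, one of these rows attains $\|g-g_0\|$. Hence $\|g-g_0\|\le2(\Delta+2\varepsilon)$, and
$$\|F-g\|\le3(\Delta+2\varepsilon)=O(\varepsilon n/d).\qquad\square$$

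## 8. Row Complexity of Compression

Theorem 5 combines the bounds.

**Theorem 5.** *There are absolute constants $\rho_0,c>0$ such that the following hold for binary CPTs whenever $\rho_0\le\rho\le cn$ and $0<\varepsilon\le c/\rho$.*

1. *The number of rows needed for non-adaptive compression with factor $\rho$ is $\rho^{\Theta(n/\rho)}$.*
2. *Adaptive compression with factor $\rho$ needs $2^{\Omega(n/\rho)}$ rows. If $\varepsilon\le c\rho/n^2$, then $n^{O(1)}2^{O(n/\rho)}$ rows suffice.*

Proof: The lower bounds follow from Theorem 1. For the upper bounds, use Theorems 3 and 4 with $d=\lceil an/\rho\rceil$ for a sufficiently large constant $a$. There are at most $(en/d)^d\le\rho^d$ rows of size at most $d$. For small enough $c$, the condition $\varepsilon\le c\rho/n^2$ implies $\varepsilon\le1/(1500nd)$. □

**Corollary 1.** *Fix an integer $k\ge7$. Let $n$ be large and $0<\varepsilon\le1/(750n\log_2n)$. The best factor attainable with $n^k$ rows is $\Theta(n)$ for non-adaptive algorithms and $\Theta(n/\log n)$ for adaptive ones, with constants depending on $k$.*

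Proof: For the upper bounds, take $d=4$ in Theorem 3 and $d=\lfloor\frac12\log_2n\rfloor$ in Theorem 4. For the lower bounds, apply Theorem 1 with $\rho=n/(20t)$, taking $t=k+1$ and $t=\lceil2k\log_2n\rceil$, respectively. □

## 9. Conclusion

We have determined, up to a constant in the exponent, how many rows are needed to compress a binary CPT into a NAT model within a given factor in maximum error. For adaptive algorithms, the upper bound has an additional polynomial factor and requires $\varepsilon\le c\rho/n^2$.

The results also limit PCI-based extraction. By Theorem 2, for $\varepsilon\le1/n$, no method that reads polynomially many rows and proposes subexponentially many NATs can guarantee a factor $o(n/\log n)$. This holds however missing and incorrect PCI bits are handled.

Two questions remain open. For $c\rho/n^2<\varepsilon\le c/\rho$, our adaptive bounds differ by a factor $\log\rho$ in the exponent. Also, both algorithms search exponentially large sets of models, and we do not know whether their running times can be made comparable to the numbers of rows they read.
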